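\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Hn}{\mathcal H_n}

\begin{document}

\title{Time Series Conditional Moment Restrictions of the Second Kind:
General Sieves Without a First Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bellman, asset pricing and recursive utility equations are conditional moment
restrictions of the second kind. When their solution is learned on a nonlinear
sieve, existing theory either models a conditional expectation in a first stage,
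which brings back the curse of dimensionality, or relies on a contraction
property. We show that in a time series neither is needed. Lagged differences of
sieve functions, compounded with the multipliers of the model, are relevant
instruments for every well-posed Fredholm equation. The resulting estimator
attains the rate of nonparametric regression on an arbitrary sieve, up to
logarithms, uniformly over transition laws that need have no smoothness. We find
the exact order condition for the number of lags. With panels that are too short
to satisfy it, uniformly consistent estimation is impossible even on a sieve with
two elements. For expectation functionals of linear equations no smoothness of
any kind is needed: for Hilbert--Schmidt operators and multipliers bounded by
$B>1$, the minimax risk is $n^{-1/2+(\log B+o(1))/\log\log n}$. Under sieve
approximation conditions we also obtain root-$n$ Chi-square inference without
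cross-fitting.
\end{abstract}

\section{Introduction}

Many dynamic models define an unknown function $h_0$ of a state $X_t$ through
\begin{equation}\label{eq:model}
\E[G(Y_{t+1},h_0(X_{t+1}))-h_0(X_t)\mid\mathcal F_t]=0 .
\end{equation}
Here $G$ is known, $Y_{t+1}$ collects what is observed in the transition from
$X_t$ to $X_{t+1}$, and $\mathcal F_t=\sigma(Y_s:s\le t)$. Value functions,
price--dividend ratios and continuation utilities are of this form. In the
\emph{linear model} $G(Y_{t+1},u)=R_{t+1}+M_{t+1}u$, the restriction is the
integral equation of the second kind
\[
h_0=\bar R+Kh_0,\qquad \bar R(x)=\E[R_{t+1}|X_t=x],\qquad
Kf(x)=\E[M_{t+1}f(X_{t+1})|X_t=x].
\]

\citet{CLW} develop estimation and inference for time series conditional moment
restrictions on general nonlinear sieves such as neural networks, and take an
equation of the second kind as a leading example. The appeal of these sieves is
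that they adapt to low-dimensional structure in $h_0$. But the minimum distance
criterion requires a first stage, in which the conditional mean of the residual
is estimated on a linear sieve with $k_n$ terms. Their rate therefore contains
$\sqrt{k_n}\,d_n+\varphi_n$, where $d_n$ is the stochastic error of a regression
on the nonlinear sieve and $\varphi_n$ is the bias of the first stage. This bias
depends on the smoothness of the transition law and on the full dimension of
$X_t$, however simple $h_0$ is. Since equations of the second kind are typically
well-posed, one may ask whether well-posedness alone makes them as easy as
regression.

We show that it does for a time series, and that it does not for independent
transitions. The results are as follows.
\begin{enumerate}
\item Suppose a power of $K$ is Hilbert--Schmidt and $I-K$ is invertible. For
nonlinear $G$, suppose this of its secant operators. Then a minimum distance
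estimator with no first stage has error of order
$\inf_{h\in\Hn}\|h-h_0\|+d_n$ on any sieve $\Hn$ (Theorems \ref{th:rel} and
\ref{th:rate}). The operator need not be smooth, positive or contractive, and
the bound is uniform.
\item The estimator uses several consecutive transitions, and this is necessary.
We give the exact condition on their number. When it fails, no estimator is
uniformly consistent, even if $h_0$ is known to be one of two constants (Theorem
\ref{th:order}). In the worst case the number required is of order
$\|K\|_{\HS}^2$.
\item In the linear model, expectation functionals of $h_0$ can be estimated at
the rate $n^{-1/2+o(1)}$ with no sieve and no smoothness condition at all. We
determine the $o(1)$ term and its constant for Hilbert--Schmidt $K$ (Theorem
\ref{th:func}).
\item The Riesz representer of such a functional solves an equation of the form
\eqref{eq:model} in reversed time. This gives root-$n$ Chi-square inference
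under the usual $n^{-1/4}$ condition on the sieve alone (Theorem \ref{th:chi}).
\end{enumerate}

The reason is simple in the linear model. To separate two candidates that differ
by $\Delta$, we need an instrument correlated with $(I-K)\Delta(X_t)$. The usual
choice is this function itself, which has to be estimated. But the observable
variable $\Delta(X_{t-j})M_{t-j+1}\cdots M_t$ is also a valid instrument, and its
cross moment with $(I-K)\Delta(X_t)$ is $\langle\Delta,K^j(I-K)\Delta\rangle$.
Fredholm's formula expresses $(I-K)^{-1}$ as a rapidly convergent series of
polynomials in $K$, even when the Neumann series diverges. So a bounded linear
combination of these cross moments is close to $\|\Delta\|^2$, and one of the
lags must be relevant.

\bigskip

Sieve minimum distance estimation is developed in \citet{AC} and \citet{CP}, and
\citet{CL} apply it to an Euler equation with a neural network. Adversarial
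estimators replace the linear first stage by a second function class, which is
assumed to contain or approximate the conditional means of the residuals
\citep{DLMS,BKMNSU}. Equations of the second kind have been estimated with
kernels and linear sieves by \citet{LM}, \citet{Chr}, \citet{EHLLS} and
\citet{CQ}. Their rates depend on the full dimension of the argument of $h_0$.

The closest results without a first-stage model come from reinforcement learning.
\citet{XJ} compare candidates in pairs and obtain the rate $n^{-1/4}$, and we
take from them the idea of building instruments from pairs. \citet{vdLK} reweight
by an occupancy ratio learned on a second class, and \citet{vdLSK} use
tournaments for model selection. These papers concern discounted Markov decision
processes, where the Bellman operator is a contraction in the supremum norm. That
property is already lost with a stochastic discount factor, and independent
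transitions then no longer suffice (Remark \ref{rem:pos}). Our lower bounds hide
a label in the state, as do \citet{RR}, \citet{FKSX} and \citet{JRSW}.

Lagged instruments go back at least to \citet{HS}. Compounded ones appear as
eligibility traces in \citet{PSS} and as multi-horizon returns in the
specification tests of \citet{CLL}. In numerical analysis, moments of the form
$\langle f,K^jf\rangle$ govern the stagnation of minimal residual iterations
\citep{Nev,FJKM}, and Pad\'e approximants have long been used to sum divergent
Neumann series \citep{Chi}. What is new here, to our knowledge, is that
well-posedness guarantees the relevance of these instruments on every sieve,
together with the converse and the minimax rate for functionals.

Section \ref{sec:model} describes the model and the estimator. Section
\ref{sec:rate} gives the rate of convergence and the order condition. Sections
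\ref{sec:func} and \ref{sec:chi} treat functionals. Section \ref{sec:ex} contains
examples, including positive eigenfunctions, and Section \ref{sec:con} concludes.
All proofs are in the appendix.

\section{The model}\label{sec:model}

Let $\mu$ be the law of $X_t$. We write $\langle\cdot,\cdot\rangle$ for the inner
product of the real space $L^2(\mu)$. The symbol $\|\cdot\|$ denotes the $L^2$
norm of a function or random variable and the operator norm of an operator, and
$\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. Let $\beta(j)$ be the
$\beta$-mixing coefficient between $\sigma(Y_s:s\le0)$ and $\sigma(Y_s:s\ge j)$.

\begin{assum}[Dependence]\label{as:dep}
(i) $\{Y_t\}$ is strictly stationary, and $\beta(j)\le\beta_0e^{-cj}$ for some
$\beta_0,c>0$ and all $j\ge1$.

(ii) $X_t$ is a subvector of both $Y_t$ and $Y_{t+1}$. Given $X_t$, the families
$\{Y_s:s\le t\}$ and $\{Y_s:s>t\}$ are independent.
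\end{assum}

The state may include lags, and its support may be unbounded.

\subsection{The sieve learning space}

\begin{assum}[Residual and learning space]\label{as:sieve}
(i) The function $h_0$ and all $h\in\Hn$ take values in an interval
$\mathcal I\subset[-B_0,B_0]$. For $u,u'\in\mathcal I$ we have $|G(y,u)|\le B_0$
and
\[
G(y,u)-G(y,u')=M(y,u,u')(u-u'),
\]
where $M$ is known and $|M|\le B$ for some $B\ge1$.

(ii) $\Hn$ is finite, with at most $n^{p_n}$ elements for some $p_n\ge1$.
\end{assum}

Part (i) asks that $G$ be Lipschitz, and does not require differentiability. Part
(ii) is a normalization. A sieve whose covering numbers are at most
$(Cn/\delta)^{p}$, as in Assumption 3.1 of \citet{CLW}, can be replaced by a
$1/n$-net truncated to $\mathcal I$. Then $p_n=O(p)$, and the approximation error
increases by $O(1/n)$. No convexity or closure property of $\Hn$ is assumed. Let
$\pi_nh_0$ minimize $\|h-h_0\|$ over $\Hn$, and put
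\[
d_n=\sqrt{\frac{p_n\log^2n}{n}},\qquad \delta_n=\|\pi_nh_0-h_0\|+d_n .
\]

\subsection{Learning with lagged instruments}

Write $\rho(Y_{t+1},h)=G(Y_{t+1},h(X_{t+1}))-h(X_t)$ and
$m(X_t,h)=\E[\rho(Y_{t+1},h)|X_t]$. For two functions $g,h$, define the secant
multiplier and the secant operator by
\[
M^{g,h}_t=M(Y_t,g(X_t),h(X_t)),\qquad
K^{g,h}f(x)=\E[M^{g,h}_{t+1}f(X_{t+1})|X_t=x].
\]
Then $\|K^{g,h}\|\le B$ and $m(\cdot,h)-m(\cdot,g)=(I-K^{g,h})(g-h)$. In the
linear model $M_t^{g,h}=M_t$ and $K^{g,h}=K$.

Fix $J\ge1$. The instrument set $\mathcal Z_n$ consists of the
$\mathcal F_t$-measurable variables
\begin{equation}\label{eq:iv}
z_t^{g,h,j}=B^{-j}(g-h)(X_{t-j})\,M^{g,h}_{t-j+1}\cdots M^{g,h}_t,
\qquad g,h\in\Hn,\quad 0\le j<J,
\end{equation}
where an empty product equals one. Let $\E_n$ denote the average over
$t=1,\dots,n$, with $J$ presample observations set aside for the lags. The
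estimator is
\begin{equation}\label{eq:est}
\widehat h\in\arg\min_{h\in\Hn}Q_n(h),\qquad
Q_n(h)=\max_{z\in\mathcal Z_n}
\frac{\{\E_n[z_t\,\rho(Y_{t+1},h)]\}^2}{\E_n[z_t^2]+d_n^2}.
\end{equation}
Thus $Q_n$ is the largest of a family of instrumental variable criteria, each
with a single instrument. No conditional expectation is estimated. The default
choice is $J=\lceil\log n\rceil$.

Conditioning successively on $\mathcal F_t,\dots,\mathcal F_{t-j}$ and using
Assumption \ref{as:dep}(ii) gives the identity behind the method. With
$\Delta=g-h$ and $K=K^{g,h}$,
\begin{equation}\label{eq:key}
\E\big[z_t^{g,h,j}\{\rho(Y_{t+1},h)-\rho(Y_{t+1},g)\}\big]
=B^{-j}\langle\Delta,K^j(I-K)\Delta\rangle .
\end{equation}

\section{Rates of Convergence}\label{sec:rate}

\subsection{Well-posedness and relevance}

In view of \eqref{eq:key}, the strength of the first $J$ lags is measured by
\[
\kappa_J(K)=\inf_{\|f\|=1}\ \max_{0\le j<J}B^{-j}|\langle f,K^j(I-K)f\rangle| .
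\]
This number is nondecreasing in $J$, and whether it is positive does not depend
on $B$. We call $\kappa_J(K)>0$ the \emph{order condition}.

For an integer $r\ge1$ and $H,\Lambda\ge1$, let $\mathcal K$ be the class of
operators with
\[
\|K\|\le B,\qquad\|K^r\|_{\HS}\le H,\qquad\|(I-K)^{-1}\|\le\Lambda .
\]

\begin{assum}[Well-posed Fredholm equation]\label{as:fred}
$K^{\pi_nh_0,h}\in\mathcal K$ for every $h\in\Hn$.
\end{assum}

The Hilbert--Schmidt condition involves no smoothness. If $(X_t,X_{t+r})$ has a
density $f_r$ with respect to $\mu\otimes\mu$, then the kernel of $K^r$ is
bounded in absolute value by $B^rf_r$, so
$\|K^r\|_{\HS}\le B^r\|f_r\|_{L^2(\mu\otimes\mu)}$. This is finite, for example,
for a stationary Gaussian vector autoregression of order $r$ with nondegenerate
innovations. In the linear model the Fredholm alternative then shows that
Assumption \ref{as:fred} holds for some $\Lambda$ exactly when $h_0$ is
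identified in $L^2(\mu)$.

\begin{thm}[Relevance]\label{th:rel}
There are $J_0$ and $\kappa_0\in(0,1]$, depending only on $(B,r,H,\Lambda)$, such
that $\kappa_J(K)\ge\kappa_0$ for all $K\in\mathcal K$ and $J\ge J_0$. If $r=1$,
one can take $J_0\le10H^2\log(e\Lambda)$.
\end{thm}

\subsection{Rate of convergence}

\begin{thm}[Rate of convergence]\label{th:rate}
Let Assumptions \ref{as:dep} and \ref{as:sieve} hold, and let $n\ge2$.

(i) Suppose $J\le1+\log n$ and $\kappa_J(K^{\pi_nh_0,h})\ge\kappa$ for all
$h\in\Hn$, where $\kappa\in(0,1]$. Then, with probability at least $1-C/n$,
\[
\|\widehat h-h_0\|\le C\delta_n/\kappa ,
\]
where $C$ depends only on $(B,B_0,\beta_0,c)$.

(ii) Under Assumption \ref{as:fred}, with $J=\lceil\log n\rceil$ and
$n\ge e^{J_0}$, we have with probability at least $1-C/n$
\[
\|\widehat h-h_0\|\le\frac C{\kappa_0}
\left(\min_{h\in\Hn}\|h-h_0\|+\sqrt{\frac{p_n\log^2n}{n}}\right).
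\]
\end{thm}

Compared with Theorem 3.1 of \citet{CLW}, the factor $\sqrt{k_n}$ and the term
$\varphi_n$ are absent. The estimator in (ii) does not use $r$, $H$ or $\Lambda$.
Up to logarithms the bound is the usual one for nonparametric regression, which
is the case $M=0$.

For instance, let $h_0$ be a composition of H\"older functions on a cube, with
effective smoothness $s$ and intrinsic dimension $d^*$. The ReLU networks of
\citet{SH} have approximation error $O(n^{-s/(2s+d^*)})$ with $p_n$ of order
$n^{d^*/(2s+d^*)}$, up to logarithms. So $\widehat h$ converges at the rate
$n^{-s/(2s+d^*)}$, up to logarithms, whatever the dimension of $X_t$ and however
rough the transition law.

\begin{remark}
Part (i) also covers operators that are not compact but have spectral radius
below one. If $\|K^J\|\le1/2$, then
$\sum_{j<J}\langle f,K^j(I-K)f\rangle\ge1/2$ for $\|f\|=1$, so
$\kappa_J(K)\ge1/(2JB^{J})$. Theorem \ref{th:rel} places no such restriction on
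the spectral radius.
\end{remark}

\subsection{The order condition is necessary}

Each summand in \eqref{eq:est} involves $J$ consecutive transitions. Theorem
\ref{th:rate}(i) holds, with the same proof, when the summands come from $n$
independent \emph{panels} of $J$ transitions each. Independent transitions are the
case $J=1$. We now show that no other method can work with shorter panels.

Let $K_0$ be a real square matrix with $I-K_0$ invertible, and let $K_0\oplus0$
be its extension by zero to $\ell^2$. A \emph{$K_0$-model} is a linear model
satisfying Assumption \ref{as:dep} in which the $X_t$ are independent and uniform
on $[0,1]$, $\beta(2)=0$, and $K$ is orthogonally equivalent to $K_0\oplus0$.

\begin{thm}[Order condition]\label{th:order}
(i) Suppose $\kappa_J(K_0\oplus0)=0$. Then there are $B,c_0>0$ with the following
property. For every $n$ and every estimator $\widetilde h$ based on $n$
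independent panels of $J$ transitions, some $K_0$-model with $|M_t|\le B$,
$|R_t|\le1$ and $h_0\in\{-c_0,c_0\}$ has
\[
P(\|\widetilde h-h_0\|\ge c_0)\ge1/3 .
\]
The same holds for estimators based on one series of at most $2^{J-2}$
transitions.

(ii) For every $J\ge1$ there is such a matrix with $\|K_0\|_{\HS}^2=4J+2$ and
$\|(I-K_0)^{-1}\|\le3$. For this matrix one can take $B=4J+4$ and $c_0=1/2$.
\end{thm}

For each $K_0$ and $J$ there is thus a dichotomy. If the order condition holds,
panels of length $J$ give the regression rate on every sieve. If it fails, they
do not give uniform consistency on a sieve with two elements. The least
favourable model changes with $n$, as in \citet{RR}, so the statement concerns
uniformity.

Part (ii) shows that the order $H^2$ in Theorem \ref{th:rel} is sharp for fixed
$\Lambda\ge3$. It also shows that the required sample size can be exponential in
$H^2$, so large constants in Theorem \ref{th:rate}(ii) are unavoidable.

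\begin{remark}\label{rem:pos}
For $J=1$, the conclusion of part (i) holds in a family of models with
$M_t\ge0$ and spectral radius $1/2$; see Appendix \ref{app:order}. Positivity and
long-run discounting therefore do not replace the time series structure.
\end{remark}

\section{Functionals Without Smoothness}\label{sec:func}

In this section and the next the model is linear, and the target is
\[
\phi=\E[A_th_0(X_t)]=\langle\bar A,(I-K)^{-1}\bar R\rangle,\qquad
\bar A(x)=\E[A_t|X_t=x],
\]
where the weight $A_t$ is a component of $Y_t$. Examples are the mean of $h_0$
over a set of states and its cross moment with an observed variable.

Fix $B>1$, $H\ge1$, $\Lambda\ge2$, $r\ge1$, and mixing constants with
$\beta_0\ge e^c$. Let $\mathcal P$ be the set of all laws that satisfy Assumption
\ref{as:dep} and
\[
|A_t|\le1,\qquad|R_t|\le1,\qquad|M_t|\le B,\qquad K\in\mathcal K .
\]
There is no further condition on $h_0$. In this section the sample is
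$Y_1,\dots,Y_n$.

The moments
\[
\gamma_j=\E[A_tM_{t+1}\cdots M_{t+j}R_{t+j+1}]=\langle\bar A,K^j\bar R\rangle
\]
can be estimated by their sample averages $\widehat\gamma_j$ over
$1\le t\le n-j-1$. The series $\sum_j\gamma_j$ may diverge. Even when it
converges geometrically, truncating it can lose a power of $n$, because the
standard error of $\widehat\gamma_j$ can grow like $B^j$. We use instead that
$\sum_j\gamma_jz^j$ is a ratio of two entire functions.

Let $w_j=C_*^{j+1}(j!)^{-1/(2r)}$, where $C_*=C_*(B,r,H,\Lambda)\ge1$ is the
constant of Lemma \ref{lem:fred}. Let $J_n$ be the smallest integer $J\ge0$ with
$\sum_{j>J}\sum_{i=0}^jw_iw_{j-i}\le n^{-1/2}$. Let
$(\widehat u_j,\widehat v_j)_{0\le j\le J_n}$ solve the linear program
\begin{equation}\label{eq:lp}
\min_{u,v}\ \max_{j\le J_n}B^{-j}\Big|v_j-\sum_{i=0}^ju_i\widehat\gamma_{j-i}\Big|
\quad\text{subject to}\quad|u_j|,|v_j|\le w_j,\quad\sum_{j\le J_n}u_j\ge\frac12 ,
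\end{equation}
and put $\widehat\phi_{LP}=\sum_j\widehat v_j/\sum_j\widehat u_j$. This is a
constrained Pad\'e approximant evaluated at one.

\begin{thm}[Minimax rate]\label{th:func}
As $n\to\infty$,
\begin{align*}
\text{(i)}&\qquad\sup_{P\in\mathcal P}\E|\widehat\phi_{LP}-\phi|
\le n^{-1/2+(r\log B+o(1))/\log\log n},\\
\text{(ii)}&\qquad\inf_{\widetilde\phi}\sup_{P\in\mathcal P}\E|\widetilde\phi-\phi|
\ge n^{-1/2+(\log B+o(1))/\log\log n},
\end{align*}
where the infimum is over all estimators. The two bounds agree when $r=1$.
\end{thm}

So root-$n$ estimation is impossible without further assumptions, but the loss is
smaller than any power of $n$. The estimator never uses $X_t$, and part (i)
therefore applies when the state is latent. Part (ii) allows the state to be
observed.

\section{Chi-square Inference for Functionals}\label{sec:chi}

Root-$n$ inference becomes possible when the sieve approximates both $h_0$ and
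the Riesz representer $v_0=(I-K^*)^{-1}\bar A$. Since
$K^*f(x)=\E[M_tf(X_{t-1})|X_t=x]$, the representer solves
\begin{equation}\label{eq:back}
\E[A_t+M_tv_0(X_{t-1})-v_0(X_t)\mid X_t]=0 .
\end{equation}
This is the linear model for the reversed series. Let $\widehat v$ be the
estimator \eqref{eq:est} for that model, so that its instruments are leads. Take
$J=\lceil\log n\rceil$ for both $\widehat h$ and $\widehat v$, computed on the
same sample. We use the doubly robust moment function, as in \citet{KU}:
\[
\mathcal W_t(h,v)=A_th(X_t)+v(X_t)\rho(Y_{t+1},h),\qquad
\widehat\phi=\E_n[\mathcal W_t(\widehat h,\widehat v)].
\]
Form $k=\lfloor n/J\rfloor$ consecutive blocks $T_1,\dots,T_k$ of $J$ dates, and
put
\[
\widehat\sigma^2=\frac1{kJ}\sum_{l=1}^k
\Big(\sum_{t\in T_l}\{\mathcal W_t(\widehat h,\widehat v)-\widehat\phi\}\Big)^2,
\qquad S_n(\phi_0)=\frac{n(\widehat\phi-\phi_0)^2}{\widehat\sigma^2}.
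\]

\begin{assum}\label{as:chi}
(i) $A_t$ is bounded and $v_0$ takes values in $\mathcal I$.

(ii) $\bar\delta_n:=\delta_n+\min_{v\in\Hn}\|v-v_0\|=o(n^{-1/4})$.

(iii) The long-run variance $\sigma^2$ of $\mathcal W_t=\mathcal W_t(h_0,v_0)$ is
positive.
\end{assum}

\begin{thm}\label{th:chi}
In the linear model, under Assumptions \ref{as:dep}, \ref{as:sieve},
\ref{as:fred} and \ref{as:chi},
\[
\widehat\phi=\E_n[\mathcal W_t]+O_P(\bar\delta_n^2),\qquad
\sqrt n(\widehat\phi-\phi)\to^d\mathcal N(0,\sigma^2).
\]
Under $H_0:\phi=\phi_0$, we have $S_n(\phi_0)\to^d\chi^2_1$.
\end{thm}

If $h_0$ and $v_0$ belong to the compositional class of Section \ref{sec:rate},
the rate condition is $s>d^*/2$. Unlike the quasi-likelihood ratio statistic of
\citet{CLW}, $S_n$ uses an estimate of the representer. In exchange, it needs no
first stage and no condition that perturbations of $\widehat h$ stay close to the
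sieve.

\section{Examples}\label{sec:ex}

\subsection{Reinforcement learning and asset prices}

Let $X_t$ be the state of a Markov decision process with discount factor
$\vartheta\in(0,1)$. Suppose the ratio of the target to the behavior probability
of each action taken is recorded and bounded. Let $M_{t+1}$ be $\vartheta$ times
this ratio, and $R_{t+1}$ the reward times this ratio. Then $h_0$ is the value
function of the target policy.

If the transition density of the target policy with respect to $\mu$ is at most
$\bar f$, the same is true of its $j$-step densities. Hence
$\|K^j\|_{\HS}\le\vartheta^j\bar f^{1/2}$ for $j\ge1$, and Assumption
\ref{as:fred} holds with $r=1$, $H=\bar f^{1/2}$ and
$\Lambda=\bar f^{1/2}/(1-\vartheta)$. With bounded rewards, Theorem \ref{th:func}
estimates the average value at the rate $n^{-1/2+o(1)}$, without a model for
either the value function or the occupancy ratio.

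The price--dividend ratio is the linear model in which $R_{t+1}=M_{t+1}$ is the
stochastic discount factor times dividend growth. Here $\E[M_{t+1}|X_t]$ may
exceed one in some states, which our results allow.

\subsection{Recursive utility}

With unit elasticity of intertemporal substitution, a power of the
continuation value per unit of consumption satisfies
\[
h_0(X_t)=\E[\Gamma_{t+1}h_0(X_{t+1})^\vartheta|X_t],
\]
where $\vartheta\in(0,1)$ and $\Gamma_{t+1}$ is a power of consumption growth
\citep{Chr}. We take the preference parameters as given.

\begin{prop}\label{prop:ez}
Let $\mathcal I=[b,\bar b]$ with $0<b<\bar b$. Suppose $\Gamma_t\ge0$ and the
density $f_1$ are bounded, and $\|\pi_nh_0-h_0\|\to0$. Then Assumptions
\ref{as:sieve}(i) and \ref{as:fred} hold for all large $n$, with $r=1$ and
constants that do not depend on $n$.
\end{prop}

\subsection{Euler equations and positive eigenfunctions}

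Suppose $0\le M_t\le B$ and $Kh_0=\lambda_0h_0$ for an unknown $\lambda_0>0$. If
$M_t$ is a gross return, $h_0$ is marginal utility \citep{EHLLS}. If $M_t$ is a
stochastic discount factor, $h_0$ is the eigenfunction of \citet{HSch}.

Use the residual $M_{t+1}h(X_{t+1})-\lambda h(X_t)$, and minimize the criterion
in \eqref{eq:est} over $h\in\Hn$ and $\lambda\in n^{-1}\mathbb Z\cap[0,B]$. As
instruments take $B^{-j}f(X_{t-j})M_{t-j+1}\cdots M_t$ for
$0\le j<\lceil\log n\rceil$, where $f=1$ or $f=h-sg$ with $g,h\in\Hn$ and
$s\in n^{-1}\mathbb Z\cap[0,\bar b/b]$.

\begin{prop}\label{prop:eig}
Let Assumptions \ref{as:dep} and \ref{as:sieve}(ii) hold, with $\delta_n\to0$.
Let $h_0$ and all $h\in\Hn$ take values in $[b,\bar b]$ with $b>0$. Suppose
$\lambda_0^{-j}K^j$ converges in norm to an operator $\Pi$ whose range is spanned
by $h_0$. Then
\[
|\widehat\lambda-\lambda_0|+\min_{s\in[b/\bar b,\,\bar b/b]}\|\widehat h-sh_0\|
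=O_P(\delta_n).
\]
\end{prop}

By Jentzsch's theorem, the convergence condition holds if some power of $K$ has
an almost everywhere positive, square integrable kernel
\citep[Theorem V.6.6]{Sch}.

\section{Conclusion}\label{sec:con}

For well-posed Fredholm equations of the form \eqref{eq:model}, a time series
supplies its own instruments. Nonlinear sieves then keep their regression rates,
and expectation functionals of linear equations can be estimated at almost the
parametric rate without smoothness. Independent transitions do not suffice for
either conclusion.

Our assumptions require bounded residuals and multipliers, and we have not
studied the cost of computing \eqref{eq:est}. Equations of the first kind,
irregular functionals, and the exact constant in Theorem \ref{th:func} for $r>1$
are not covered.

\appendix

\section{Uniform bounds for $\beta$-mixing observations}

In this section $n\ge2$, $J\le1+\log n$ and
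$\xi_t=(Y_{t-J+1},\dots,Y_{t+1})$. The constant $C$ depends only on
$(C_1,\beta_0,c)$ and may change from line to line. Throughout the appendix, a
population moment evaluated at an estimator treats that estimator as fixed.

\begin{lem}\label{lem:conc}
Let Assumption \ref{as:dep}(i) hold. Let $\mathcal G$ be a set of at most
$n^{C_1p_n}$ functions of $\xi_t$, each bounded by $C_1$. With probability at
least $1-C/n$,
\[
|\E_nf-\E f|\le Cd_n(\|f\|+d_n)\qquad\text{for all }f\in\mathcal G .
\]
\end{lem}

\begin{proof}
Let $\ell=J+\lceil2c^{-1}\log n\rceil$, and split $\{1,\dots,n\}$ into its
nonempty residue classes modulo $\ell$, of sizes $n_i$. The joint law of the
$\xi_t$ in class $i$ is within $(n_i-1)\beta(\ell-J)$, in total variation, of the
product of its marginals \citep[Lemma 2]{Eb}. These errors sum to at most
$\beta_0/n$.

Under the product law, Bernstein's inequality bounds the absolute value of the
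centered sum of $f$ over class $i$ by $\|f\|\sqrt{2n_ix}+4C_1x/3$, except with
probability $2e^{-x}$. Take $x=\log(2n^2|\mathcal G|)$ and a union bound over $i$
and $f$. Since $\sum_i\sqrt{n_i}\le\sqrt{\ell n}$, with probability at least
$1-(1+\beta_0)/n$,
\[
|\E_nf-\E f|\le\|f\|\sqrt{2\ell x/n}+4C_1\ell x/(3n)
\qquad\text{for all }f\in\mathcal G.
\]
Finally, $\ell x/n\le Cd_n^2$.
\end{proof}

\begin{lem}\label{lem:md}
Let Assumption \ref{as:dep} hold. Consider residuals
$\rho(\alpha)=\rho(Y_{t+1},\alpha)$ with conditional means $m(X_t,\alpha)$, and
instruments $z$ that are functions of $(Y_{t-J+1},\dots,Y_t)$. Suppose each
family has at most $n^{C_1p_n}$ members, all bounded by $C_1$. Let
$\widehat\alpha$ minimize the criterion in \eqref{eq:est}. With probability at
least $1-C/n$,
\[
|\E[z\rho(\widehat\alpha)]|\le C\Big(\min_\alpha\|m(\cdot,\alpha)\|+d_n\Big)
(\|z\|+d_n)\qquad\text{for all }z .
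\]
\end{lem}

\begin{proof}
Put $s(z)=\|z\|+d_n$ and $\widehat s(z)=(\E_nz^2+d_n^2)^{1/2}$. Apply Lemma
\ref{lem:conc} to the functions $z\rho(\alpha)$ and $z^2$. On the resulting
event, for all $z$ and $\alpha$,
\[
|\E_n[z\rho(\alpha)]-\E[z\rho(\alpha)]|\le Cd_ns(z),\qquad
|\E_nz^2-\|z\|^2|\le\tfrac12\|z\|^2+Cd_n^2 .
\]
The second bound gives $s(z)/C\le\widehat s(z)\le Cs(z)$. By Assumption
\ref{as:dep}(ii), $|\E[z\rho(\alpha)]|\le\|z\|\,\|m(\cdot,\alpha)\|$. Hence
$Q_n(\widehat\alpha)^{1/2}\le Q_n(\alpha)^{1/2}\le C(\|m(\cdot,\alpha)\|+d_n)$
for every $\alpha$. The claim follows from
$|\E[z\rho(\widehat\alpha)]|\le Q_n(\widehat\alpha)^{1/2}\widehat s(z)+Cd_ns(z)$.
\end{proof}

\section{Proofs for Section \ref{sec:rate}}

\subsection{The Fredholm series}

We use two classical facts about operators on a complex Hilbert space
\citep[Sections VII.4 and XI.6]{DS}.

First, if $K^r$ is compact, the nonzero spectrum of $K$ consists of eigenvalues
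of finite algebraic multiplicity, which can accumulate only at zero. Each is a
pole of the resolvent, of order at most its multiplicity. If $\lambda_i$ lists
them with multiplicity, then $\lambda_i^r$ lists those of $K^r$.

Second, let $T$ be Hilbert--Schmidt with nonzero eigenvalues $\nu_i$, and let
$\det_2(I-T)=\prod_i(1-\nu_i)e^{\nu_i}$. Then
$\sum_i|\nu_i|^2\le\|T\|_{\HS}^2$, and Carleman's inequalities state that
\begin{equation}\label{eq:carl}
|{\det}_2(I-T)|\le e^{\|T\|_{\HS}^2/2},\qquad
\|{\det}_2(I-T)\,(I-T)^{-1}\|\le e^{(1+\|T\|_{\HS}^2)/2},
\end{equation}
the latter whenever $I-T$ is invertible.

\begin{lem}\label{lem:fred}
For each $K\in\mathcal K$ there is an entire function $D(z)=\sum_jD_jz^j$, with
real coefficients and $D(1)=1$, such that $N(z)=D(z)(I-zK)^{-1}$ extends to an
entire function. Its coefficients are $N_j=\sum_{l=0}^jD_{j-l}K^l$, and
\[
\max\{|D_j|,\|N_j\|\}\le\min\{C_04^{-j},\ C_*^{j+1}(j!)^{-1/(2r)}\}.
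\]
The constants $C_0,C_*\ge1$ depend only on $(B,r,H,\Lambda)$. For $r=1$ one can
take $C_0=\Lambda^{4H^2}e^{10H^2+1/2}$.
\end{lem}

\begin{proof}
Work on the complexification of the space. Let $\nu_i=\lambda_i^r$ and
$\mathcal L=\{i:|\nu_i|>1/2\}$, so that $|\mathcal L|\le4H^2$. Define
\[
\widetilde D(z)=\prod_{i\in\mathcal L}(1-z\lambda_i)e^{z^r\nu_i}
\prod_{i\notin\mathcal L}(1-z^r\nu_i)e^{z^r\nu_i}.
\]
This function is entire. Its coefficients are real because the eigenvalues come
in conjugate pairs. It vanishes at $1/\lambda_i$ to at least the multiplicity of
$\lambda_i$, so $\widetilde D(z)(I-zK)^{-1}$ extends to an entire function.

\textbf{Step 1: the value at one.} We have $|1-\lambda_i|\ge1/\Lambda$. For
$i\in\mathcal L$, $|e^{\nu_i}|\ge e^{-2|\nu_i|^2}$. For $i\notin\mathcal L$,
$|\log(1-\nu_i)+\nu_i|\le|\nu_i|^2$. Therefore
$|\widetilde D(1)|\ge\Lambda^{-4H^2}e^{-2H^2}$. Put
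$D=\widetilde D/\widetilde D(1)$.

\textbf{Step 2: growth.} We have
\[
{\det}_2(I-z^rK^r)=\widetilde D(z)\prod_{i\in\mathcal L}\sum_{l=0}^{r-1}(z\lambda_i)^l .
\]
Let $|z|\ge4$ and $i\in\mathcal L$, so that $w=z\lambda_i$ has $|w|\ge2$. The sum
$\sum_{l<r}w^l$ equals one if $r=1$. Otherwise its modulus is at least
$(|w|^2-1)/(|w|+1)\ge1$. Hence $|\widetilde D(z)|\le|\det_2(I-z^rK^r)|$.

Outside a discrete set, $(I-zK)^{-1}=\sum_{l<r}(zK)^l(I-z^rK^r)^{-1}$. By
\eqref{eq:carl}, continuity and Cauchy's estimate on the circle $|z|=s$, we get
for every $s\ge4$
\[
\max\{|D_j|,\|N_j\|\}\le
\Lambda^{4H^2}e^{2H^2+1/2}\,r(Bs)^{r-1}\,s^{-j}\exp(H^2s^{2r}/2).
\]
The choice $s=4$ gives the first bound. The choice $s=\max\{4,j^{1/(2r)}\}$,
together with $j!\le j^j$, gives the second. The formula for $N_j$ follows from
the Neumann series near $z=0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:rel}}

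Let $\bar B=H$ if $r=1$ and $\bar B=B$ otherwise, so that $\|K\|\le\bar B$. Let
$J_0$ be the smallest integer with $4^{J_0}\ge3C_0(1+\bar B)$. For $r=1$ and
$H,\Lambda\ge1$, the value of $C_0$ gives $J_0\le10H^2\log(e\Lambda)$.

Since $N(1)=(I-K)^{-1}$, every $f$ with $\|f\|=1$ satisfies
\[
1=\sum_{j\ge0}\langle f,N_j(I-K)f\rangle .
\]
The terms with $j\ge J_0$ sum in absolute value to at most
$\frac43C_0(1+\bar B)4^{-J_0}<\frac12$. Hence
\[
\frac12\le\sum_{l<J_0}\Big(\sum_{i<J_0-l}D_i\Big)\langle f,K^l(I-K)f\rangle
\le\frac43C_0J_0\max_{l<J_0}|\langle f,K^l(I-K)f\rangle| .
\]
The theorem follows with $\kappa_0=1/(3C_0J_0B^{J_0})$.\qed

\subsection{Proof of Theorem \ref{th:rate}}

Put $g=\pi_nh_0$ and $\Delta=g-\widehat h$. Since $m(\cdot,h_0)=0$, we have
$\|m(\cdot,g)\|\le(1+B)\|g-h_0\|$. There are at most $Jn^{2p_n}\le n^{3p_n}$
instruments. Residuals and instruments are bounded by $2B_0$, so Lemma
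\ref{lem:md} applies.

For $z=z^{g,\widehat h,j}$ we have $\|z\|\le\|\Delta\|$. On the event of Lemma
\ref{lem:md}, both $|\E[z\rho(\widehat h)]|$ and $|\E[z\rho(g)]|$ are therefore
at most $C\delta_n(\|\Delta\|+d_n)$. By \eqref{eq:key} and the definition of
$\kappa_J$,
\[
\kappa\|\Delta\|^2\le C\delta_n(\|\Delta\|+d_n).
\]
So either $\|\Delta\|\le d_n$ or $\|\Delta\|\le2C\delta_n/\kappa$. The triangle
inequality gives (i). Part (ii) follows from (i) and Theorem \ref{th:rel}.\qed

\subsection{Proof of Theorem \ref{th:order}}\label{app:order}

Both lower bounds in this paper use the following construction. Let $\mathcal U$
be a finite set, and let $q(\cdot|u,u')$ be a probability distribution on a
finite set of outcomes for each $u,u'\in\mathcal U$. Divide $[0,1]$ into $L$
equal cells, where $L$ is a multiple of $|\mathcal U|$. A \emph{labelling} is a
map $\omega:[0,1]\to\mathcal U$ that is constant on cells and takes each value on
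equally many cells.

Let the $X_t$ be independent and uniform on $[0,1]$, and put $U_t=\omega(X_t)$.
Given all the states, draw $O_t\sim q(\cdot|U_{t-1},U_t)$ independently, and let
$Y_t=(X_{t-1},X_t,O_t)$. This process satisfies Assumption \ref{as:dep} with
$\beta(2)=0$.

\begin{lem}\label{lem:hide}
Consider a finite sample from one or several independent copies of this process,
all with the same labelling, and average its law over all labellings. As
$L\to\infty$, the average converges in total variation to the following law: the
states are independent uniform variables, independent of the outcomes, and the
outcomes are generated by $q$ from independent uniform labels $U_t$.
\end{lem}

\begin{proof}
With probability tending to one, the observed states lie in distinct cells. Given
such states, their labels are a sample without replacement from a balanced
population of size $L$. This law does not depend on the states, and it converges
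to the law of independent uniform labels. The outcomes depend on the states only
through the labels.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:order}]
\textbf{Step 1: the operator.} For a unit vector $f=(x,y)$, the moments in the
definition of $\kappa_J(K_0\oplus0)$ are $1-\langle x,K_0x\rangle$ and
$\langle x,K_0^j(I-K_0)x\rangle$ for $1\le j<J$. They depend only on $x$, which
ranges over a compact ball, so the infimum is attained. Add a zero row and column
to $K_0$ and change the orthonormal basis. We may then assume that $K_0$ acts on
a space with orthonormal basis $e_0,\dots,e_d$, and that
\begin{equation}\label{eq:stag}
\langle e_0,K_0^j(I-K_0)e_0\rangle=0,\qquad0\le j<J .
\end{equation}
Let $\mathcal U=\{-1,1\}^d$ with the uniform law, and identify $e_0=1$ and
$e_i(u)=u_i$. Put
\[
k(u,u')=\sum_{i,l}(K_0)_{il}\,e_i(u)e_l(u'),\qquad b=\pm c_0(I-K_0)e_0 .
\]
Choose $B\ge\max\{1,2\max|k|\}$, and choose $c_0>0$ so that $|b|\le1/2$.

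\textbf{Step 2: the models.} Given $(U_{t-1},U_t)=(u,u')$, let the outcome
$O_t=(M_t,R_t)$ have the probabilities
\[
q((\epsilon B,0))=\tfrac14\{1+2\epsilon k(u,u')/B\},\qquad
q((0,\epsilon))=\tfrac14\{1+2\epsilon b(u)\},\qquad\epsilon=\pm1 .
\]
The conditional means of $M_t$ and $R_t$ are $k(u,u')$ and $b(u)$. For every
labelling this is therefore a $K_0$-model, and $h_0=\pm c_0$ with the sign chosen
in $b$.

\textbf{Step 3: the likelihood.} Fix a string of outcomes. With independent
uniform labels, its probability is $\E\prod_t\frac14(1+\zeta_t)$. Here $\zeta_t$
is a constant multiple of $k(U_{t-1},U_t)$ if $M_t\ne0$, and of $b(U_{t-1})$ if
$M_t=0$.

Expand the product. In each monomial, link two factors if they share a label. The
connected components are independent. Each consists of $j\ge0$ consecutive
factors $k$, possibly followed by one factor $b$. A component that ends in $b$
has expectation proportional to $\langle e_0,K_0^jb\rangle$, which is zero for
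$j<J$ by \eqref{eq:stag}.

In a panel of $J$ transitions every such component has $j<J$. The law of the
outcomes is then the same for both signs. In one series of length $n$, the two
probabilities agree on every string without $J$ consecutive nonzero $M_t$. The
events $\{M_t\ne0\}$ are independent with probability $1/2$, so the total
variation distance is at most $n2^{-J}$, which is at most $1/4$ for
$n\le2^{J-2}$.

By Lemma \ref{lem:hide}, in either case the two averaged laws of the sample are
within $1/3$ in total variation for large $L$. The events
$\{\|\widetilde h-c_0\|<c_0\}$ and $\{\|\widetilde h+c_0\|<c_0\}$ are disjoint.
So for some sign and some labelling the error is at least $c_0$ with probability
at least $1/3$. This proves (i).

\textbf{Step 4: part (ii).} On the orthonormal basis $e_0,\dots,e_J$ let
\[
K_0e_0=e_0+e_1,\qquad K_0e_i=2e_{i+1}\quad(1\le i<J),\qquad K_0e_J=2e_0 .
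\]
Then $\|K_0\|_{\HS}^2=4J+2$. For $j<J$ we have
$K_0^j(I-K_0)e_0=-2^je_{j+1}$, which gives \eqref{eq:stag}.

Let $y=(I-K_0)x$ and $x'=(x_1,\dots,x_J)$. Then $y_1=x_1-x_0$ and
\[
(y_2,\dots,y_J,y_0)=(x_2,\dots,x_J,0)-2x' .
\]
Hence $\|x'\|\le\|y\|$ and $|x_0|\le2\|y\|$, so $\|x\|\le3\|y\|$. Finally
$|k|\le2J+2$ and $|(I-K_0)e_0|=1$, so $B=4J+4$ and $c_0=1/2$ are admissible.
\end{proof}

For Remark \ref{rem:pos}, take $\mathcal U=\{-1,1\}$ and
$k(u,u')=1+u/2-u'/2\in[0,2]$. Both eigenvalues of this kernel equal $1/2$, and
$(I-K)1=-u/2$ has mean zero. Take $B=4$ and $c_0=1$. In Step 2, replace the
outcomes $(\pm B,0)$ by $(B,0)$ and $(0,0)$, with probabilities $k/B$ and
$1/2-k/B$. The conditional means are unchanged, $M_t\ge0$, and the law of a
single outcome does not depend on the sign of $b$. The end of Step 3 then applies.

\section{Proof of Theorem \ref{th:func}}

\subsection{Upper bound}

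Write $J=J_n$ and $W=\sum_jw_j$. Since $\binom ji^{1/(2r)}\le\binom ji$,
\[
\sum_{i=0}^jw_iw_{j-i}\le2^jC_*^{j+2}(j!)^{-1/(2r)} .
\]
Stirling's formula therefore gives $J\le(r+o(1))\log n/\log\log n$. Also
$w_0\ge1$, so $\sum_{j>J}w_j\le n^{-1/2}\le1/2$ for $n\ge4$.

\textbf{Step 1: the moments.} The summands of $\widehat\gamma_j$ are bounded by
$B^j$. Their autocovariance at lag $l$ is at most $B^{2j}$ in absolute value, and
at most $2B^{2j}\beta(l-j-1)$ if $l>j+1$. Hence
$\E(\widehat\gamma_j-\gamma_j)^2\le C(j+1)B^{2j}/n$ for $j\le J$ and large $n$.
The variable $\eta=\max_{j\le J}B^{-j}|\widehat\gamma_j-\gamma_j|$ thus satisfies
$\E\eta\le C(J+1)/\sqrt n$.

\textbf{Step 2: a feasible point.} Take $D$ and $N$ from Lemma \ref{lem:fred}.
Put $F(z)=\sum_j\gamma_jz^j$ and $\Phi(z)=\sum_j\Phi_jz^j$, where
$\Phi_j=\langle\bar A,N_j\bar R\rangle$. Then $\Phi=DF$ as power series,
$\Phi(1)=\phi$, and $|D_j|,|\Phi_j|\le w_j$. Moreover $\sum_{j\le J}D_j\ge1/2$.
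So $(D_j,\Phi_j)_{j\le J}$ is feasible in \eqref{eq:lp}, and its objective value
is at most $W\eta$.

\textbf{Step 3: comparison.} Let $U(z)=\sum_{j\le J}\widehat u_jz^j$ and
$V(z)=\sum_{j\le J}\widehat v_jz^j$. By Step 2, for $j\le J$ the $j$th
coefficient of $V-UF$ is at most $2W\eta B^j$ in absolute value. Consider the
entire function
\[
DV-U\Phi=D\,(V-UF),
\]
where the equality is between power series. By the right side, its $j$th
coefficient is at most $2W^2\eta B^j$ in absolute value for $j\le J$. By the left
side, it is at most $2\sum_{i\le j}w_iw_{j-i}$ for every $j$. Summing the
coefficients gives
\[
|V(1)-U(1)\phi|\le2W^2(J+1)B^J\eta+2n^{-1/2}.
\]
Since $U(1)\ge1/2$, we obtain
$\E|\widehat\phi_{LP}-\phi|\le C(J+1)^2B^J/\sqrt n$, uniformly over $\mathcal P$.
This proves (i).\qed

\subsection{Lower bound}

\textbf{Step 1: a shift with a small kernel.} For $J\ge1$ let $\mathcal U$ be the
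smallest cube $\{-1,1\}^d$ with at least $J+2$ points, so that
$|\mathcal U|\le2(J+2)$. Take distinct nonconstant Walsh functions
$\chi_0,\dots,\chi_J$ on $\mathcal U$, and put $e_i=\epsilon_i\chi_i$ with
independent uniform signs $\epsilon_i$. For fixed $(u,u')$, the sum
$\sum_{i<J}e_i(u)e_{i+1}(u')$ is a sum of $J$ independent uniform signs. By
Hoeffding's inequality and a union bound over $(u,u')$, some choice of signs has
\[
\max_{u,u'}\Big|\sum_{i<J}e_i(u)e_{i+1}(u')\Big|\le
L_J:=\sqrt{2J\log(9(J+2)^2)} .
\]
Fix such signs, put $s_J=1/(3L_J)$, and for $\tau\in(0,1]$ define
\[
k(u,u')=s_J\sum_{i<J}e_i(u)e_{i+1}(u'),\qquad a=e_0/3,\qquad b=\tau e_J/3 .
\]
All three functions are bounded by $1/3$. The operator $K$ with kernel $k$ has
$\|K\|_{\HS}\le1/3$, so it belongs to $\mathcal K$ for every $r$. It satisfies
$K1=K^*1=0$, $Ke_0=0$ and $Ke_{i+1}=s_Je_i$. Thus $\langle a,K^jb\rangle=0$ for
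$j\ne J$, and
\[
\phi_1:=\langle a,(I-K)^{-1}b\rangle=\langle a,K^Jb\rangle=\tau s_J^J/9 .
\]

Let $J$ be the largest integer with $s_J^J/9\ge B^J/(2\sqrt n)$. Since
$J\log(B/s_J)\sim\frac12J\log J$, we have $J=(1+o(1))\log n/\log\log n$. Choose
$\tau$ so that $\phi_1=B^J/(2\sqrt n)$.

\textbf{Step 2: the models.} Use the construction of Appendix \ref{app:order}
with outcomes $O_t=(A_t,M_t,R_t)\in\{\pm1\}\times\{\pm B\}\times\{\pm1\}$ and
\[
q(A,M,R\,|\,u,u')=\tfrac18\{1+A\,a(u')+B^{-2}M\,k(u,u')+R\,b(u)\}.
\]
The conditional means of the three coordinates are $a(u')$, $k(u,u')$ and $b(u)$.
Every labelling therefore gives a law in $\mathcal P$ with $\phi=\phi_1$. Let
$P_0\in\mathcal P$ be the law with $a=k=b=0$. Under $P_0$, $\phi=0$ and the
outcomes are independent and uniform.

\textbf{Step 3: the likelihood ratio.} With independent uniform labels, the
likelihood ratio of $O_1,\dots,O_n$ with respect to $P_0$ is
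\[
\E_U\prod_{t=1}^n\{1+A_ta(U_t)+B^{-2}M_tk(U_{t-1},U_t)+R_tb(U_{t-1})\}.
\]
Expand the product, and split each monomial into connected components as in
Appendix \ref{app:order}. A component consists of an optional factor $a$, then
$j\ge0$ factors $k$, then an optional factor $b$, at consecutive dates. Its
expectation is proportional to $\langle f,K^jg\rangle$, where $f=a$ if the first
factor is present and $f=1$ otherwise, and likewise $g=b$ or $g=1$. Since $a$ and
$b$ have mean zero, Step 1 shows that this vanishes unless both are present and
$j=J$. The likelihood ratio is therefore
\[
\sum_{\mathcal S}\prod_{t\in\mathcal S}\theta\,\psi_t,\qquad
\theta=\phi_1B^{-J}=\frac1{2\sqrt n},\qquad
\psi_t=B^{-J}A_tM_{t+1}\cdots M_{t+J}R_{t+J+1}.
\]
The sum is over all sets $\mathcal S$, including the empty set, for which the
intervals $[t,t+J+1]$, $t\in\mathcal S$, are disjoint and contained in $[1,n]$.

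Different sets $\mathcal S$ involve different sets of the signs $A_t$, so the
products $\prod_{t\in\mathcal S}\psi_t$ are orthonormal under $P_0$. The
$\chi^2$-divergence is thus at most $(1+\theta^2)^n-1\le e^{1/4}-1$, and the total
variation distance is at most $\frac12(e^{1/4}-1)^{1/2}<0.3$.

By Lemma \ref{lem:hide}, for large $L$ the averaged law of the whole sample is
within $1/3$ of $P_0$. Hence any estimator errs by at least $\phi_1/2$ with
probability at least $1/3$, either under $P_0$ or under some labelling. Its
maximal risk is at least $\phi_1/6=B^J/(12\sqrt n)$, which proves (ii).\qed

\section{Proof of Theorem \ref{th:chi}}

\textbf{Step 1: rates.} The reversed process $(X_{-t},Y_{1-t})$ satisfies
Assumption \ref{as:dep}, because both parts of that assumption are symmetric in
time. Equation \eqref{eq:back} is a linear model for this process, with operator
$K^*\in\mathcal K$. Theorem \ref{th:rate}(ii), applied twice, gives
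$\|\widehat h-h_0\|+\|\widehat v-v_0\|=O_P(\bar\delta_n)$.

\textbf{Step 2: expansion.} For $h,v\in\Hn$ let
$f_{h,v}=\mathcal W_t(h,v)-\mathcal W_t$. These functions are uniformly bounded,
and $\|f_{h,v}\|\le C(\|h-h_0\|+\|v-v_0\|)$. Since $\bar A=(I-K^*)v_0$,
\[
\E f_{h,v}=\langle\bar A,h-h_0\rangle-\langle v,(I-K)(h-h_0)\rangle
=\langle v_0-v,(I-K)(h-h_0)\rangle .
\]
Lemma \ref{lem:conc}, applied to the $f_{h,v}$ and their squares, now gives
\[
\E_nf_{\widehat h,\widehat v}=O_P(\bar\delta_n^2),\qquad
\E_nf_{\widehat h,\widehat v}^2=O_P(\bar\delta_n^2).
\]
The first bound is the stated expansion. The sequence $\mathcal W_t$ is bounded
and stationary, with mean $\phi$ and summable mixing coefficients. The central
limit theorem of \citet{Ib} and $\bar\delta_n^2=o(n^{-1/2})$ give the normal limit.

\textbf{Step 3: the variance.} Define $\widetilde\sigma^2$ as $\widehat\sigma^2$,
but with the summands $\mathcal W_t-\phi$. Its mean tends to $\sigma^2$. It is an
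average of $k$ stationary terms, bounded by $CJ$ and with summable mixing
coefficients, so its variance is $O(J^2/k)=o(1)$. By the triangle and
Cauchy--Schwarz inequalities,
\[
|\widehat\sigma-\widetilde\sigma|^2\le
\frac nk\,\E_n(f_{\widehat h,\widehat v}-\widehat\phi+\phi)^2
=O_P(J\bar\delta_n^2)=o_P(1).
\]
So $\widehat\sigma^2\to^P\sigma^2$, and the Chi-square limit follows.\qed

\section{Proofs for Section \ref{sec:ex}}

\subsection{Proof of Proposition \ref{prop:ez}}

Take $M(Y_t,u,u')=\Gamma_t\int_0^1\vartheta\{u'+x(u-u')\}^{\vartheta-1}dx$. It is
nonnegative, bounded and Lipschitz on $\mathcal I^2$. So Assumption
\ref{as:sieve}(i) holds, and all secant operators have uniformly bounded kernels.

The function $\psi(x)=(x^\vartheta-1)/(x-1)$, with $\psi(1)=\vartheta$, is
strictly decreasing and $\psi(0)=1$. Put $\varrho=\psi(b/\bar b)<1$. For
$h\in\Hn$,
\[
M_t^{h_0,h}=\Gamma_th_0(X_t)^{\vartheta-1}\psi\big(h(X_t)/h_0(X_t)\big)
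\le\varrho\,\Gamma_th_0(X_t)^{\vartheta-1}.
\]
Thus $K=K^{h_0,h}$ is a positive operator with $Kh_0\le\varrho h_0$, and the norm
of $K^j$ on $L^\infty$ is at most $(\bar b/b)\varrho^j$. Since $K$ maps $L^2$
boundedly into $L^\infty$, the sum $\sum_j\|K^j\|$ is bounded uniformly in $h$.
The same then holds for $\|(I-K)^{-1}\|$.

Finally, $\|K^{\pi_nh_0,h}-K^{h_0,h}\|_{\HS}\le C\|\pi_nh_0-h_0\|\to0$ uniformly
in $h$. So for large $n$ the inverses of $I-K^{\pi_nh_0,h}$ exist and are
uniformly bounded.\qed

\subsection{Proof of Proposition \ref{prop:eig}}

Fix $L$ with $\|\lambda_0^{-L}K^L-\Pi\|\le b^2/(4\bar b^2)$, and let $n$ be large
enough that $L\le\lceil\log n\rceil$. Constants may depend on $L$. At $\pi_nh_0$
and the grid point nearest to $\lambda_0$, the conditional mean of the residual
has norm at most $C\delta_n$. Lemma \ref{lem:md} therefore shows that, with
probability tending to one,
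\begin{equation}\label{eq:eig1}
|\langle f,K^j(K-\widehat\lambda I)\widehat h\rangle|\le C\delta_n(\|f\|+\delta_n),
\qquad0\le j<L,
\end{equation}
for every $f$ used in the instruments. Put
$e=(K^L-\widehat\lambda^LI)\widehat h$. Since
$e=\sum_{j<L}\widehat\lambda^{L-1-j}K^j(K-\widehat\lambda I)\widehat h$, we also have
\begin{equation}\label{eq:eig2}
|\langle f,e\rangle|\le C\delta_n(\|f\|+\delta_n).
\end{equation}
The operator $K$ is positive and $\widehat h\ge(b/\bar b)h_0$, so
$\langle1,K^L\widehat h\rangle\ge\lambda_0^Lb^2/\bar b$. Taking $f=1$ in
\eqref{eq:eig2} gives $\widehat\lambda^L\ge\lambda_0^Lb^2/(2\bar b^2)$ for large $n$.

Write $\widehat h=sh_0+\Delta$ with $\Delta\perp h_0$. Then
$s\in[b/\bar b,\bar b/b]$. Taking $f=1$ and $j=0$ in \eqref{eq:eig1} gives
\begin{equation}\label{eq:eig3}
|\widehat\lambda-\lambda_0|\le C(\delta_n+\|\Delta\|).
\end{equation}
Since $e=s(\lambda_0^L-\widehat\lambda^L)h_0+(K^L-\widehat\lambda^LI)\Delta$, it
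follows that $\|e\|\le C(\delta_n+\|\Delta\|)$.

Let $s'$ be the grid point nearest to $s$. The function
$f=\widehat h-s'\pi_nh_0$ is used in the instruments, and
$\|f-\Delta\|\le C\delta_n$. So \eqref{eq:eig2} and the bound on $\|e\|$ give
$|\langle\Delta,e\rangle|\le C\delta_n(\|\Delta\|+\delta_n)$. On the other hand,
$\Delta$ is orthogonal to $h_0$ and to $\Pi\Delta$. Hence
\[
-\langle\Delta,e\rangle
=\widehat\lambda^L\|\Delta\|^2-\langle\Delta,(K^L-\lambda_0^L\Pi)\Delta\rangle
\ge\frac{\lambda_0^Lb^2}{4\bar b^2}\|\Delta\|^2 .
\]
Therefore $\|\Delta\|\le C\delta_n$, and \eqref{eq:eig3} completes the proof.\qed

\end{document}
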